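\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Trel}{T_{\mathrm{rel}}}
\newcommand{\Tmix}{T_{\mathrm{mix}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Which Graphs Slow Down the Critical Hardcore Model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

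\begin{document}
\maketitle

\begin{abstract}
At the uniqueness threshold $\lambda_c(\Delta)$, the Glauber dynamics for the hardcore model slows down on some graphs of maximum degree $\Delta$. We determine on which. For every $\Delta\ge3$, a class of such graphs fails to have linear relaxation time at $\lambda_c(\Delta)$ if and only if its members contain induced bipartite subgraphs with girth tending to infinity and average degree tending to $\Delta$. Every other class mixes in $O(n\log n)$ steps up to a fugacity strictly above $\lambda_c(\Delta)$. This includes random regular graphs of every degree and bounded-degree graphs excluding a minor. The characterization follows from a Cheeger-type inequality: on each individual graph, the critical spectral independence constant is between $\Omega(\beta^{-2/3})$ and $O(\beta^{-2})$, where $\beta$ is defined by counting paths in induced bipartite subgraphs.
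\end{abstract}

\section{Introduction}

The \emph{hardcore model} on a graph $G=(V,E)$ with \emph{fugacity} $\lambda>0$ is the distribution $\mu_{G,\lambda}$ that gives each independent set $\sigma$ probability proportional to $\lambda^{|\sigma|}$. We identify $\sigma$ with its indicator vector. Throughout, $n=|V|$, all graphs have maximum degree at most $\Delta=d+1\ge3$, and
\[
\lambda_c=\lambda_c(\Delta)=\frac{d^d}{(d-1)^{d+1}}
\]
is the uniqueness threshold of the infinite $\Delta$-regular tree. The partition function can be approximated in polynomial time below this threshold \cite{Wei06}, and approximation becomes hard above it \cite{Sly10,SS14}.

The \emph{Glauber dynamics} repeatedly resamples a uniformly random vertex conditional on all the others. Write $\Tmix$ for its mixing time and $\Trel$ for its relaxation time, the inverse of the spectral gap. For fixed $\lambda<\lambda_c$ one has $\Trel=O(n)$ and $\Tmix=O(n\log n)$ \cite{ALO20,CLV21,CE22}. For $\lambda>\lambda_c$, mixing takes exponential time on random regular bipartite graphs \cite{MWW09}.

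At $\lambda=\lambda_c$, the worst-case mixing time is polynomial but not nearly linear \cite{CCYZ24}. Chen and Jiang \cite{CJ26} lowered the polynomial to $\tilde O(n^{4+4/(\Delta-2)})$ by proving an extremal theorem: below $\lambda_c$, no graph has a larger total influence than the infinite regular tree. Ju, Liu, and Yin \cite{JLY26} then placed the worst-case mixing time between $\Omega(n^{3/2})$ and $\tilde O(n^{2+1/(\Delta-2)})$ for fixed $\Delta$, and showed that the worst-case spectral independence constant at $\lambda_c$ is $\Theta(\sqrt n)$.

We ask the inverse question raised by the extremal theorem: \emph{which finite graphs inherit the critical behavior of the infinite tree?} Looking like the tree locally is not enough. Finite regular trees asymptotically attain the bound of \cite{CJ26}, yet they are spectrally independent for all $\lambda<\mathrm e^2$ \cite{CYYZ24}. The answer involves the following parameter. A \emph{$k$-path} is a sequence $v_0,\dots,v_k$ of distinct vertices in which consecutive vertices are adjacent.

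\begin{definition}[Tree defect]
For a nonempty graph $H$ and $k\ge1$, let
\[
a_k(H):=\frac{\#\{k\text{-paths in }H\}}{|V(H)|\,\Delta d^{k-1}}\in[0,1].
\]
The \emph{tree defect} of $G$ is
\[
\beta(G):=\min_H\ \sup_{k\ge1}\frac{1-a_k(H)}{k}\in[1/n,1],
\]
where $H$ ranges over the nonempty induced bipartite subgraphs of $G$.
\end{definition}

Thus $\beta(G)$ is small when some induced bipartite subgraph has, per vertex, nearly as many long paths as the infinite tree. Our main result is that this single number determines the critical behavior of $G$ up to a polynomial. The influence matrix $\Psi$ and spectral independence are defined in Section~\ref{sec:pre}.

\begin{theorem}\label{thm:main}
For each $\Delta\ge3$ there are $c,C>0$ such that the following holds for every $n$-vertex graph $G$ of maximum degree at most $\Delta$, with $\beta=\beta(G)$.
\begin{enumerate}
\item At $\lambda=\lambda_c$, we have $\lambda_{\max}(\Psi_{G,\lambda})\ge c\beta^{-2/3}$ and $\Trel\ge c\beta^{-2/3}n$.
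\item For every $\lambda\le(1+c\beta^2)\lambda_c$, the distribution $\mu_{G,\lambda}$ is spectrally independent with constant $C\beta^{-2}$, and $\Trel\le C\beta^{-12}n$.
\end{enumerate}
\end{theorem}

This gives an exact classification of graph classes. No closure property of the class is assumed.

\begin{theorem}\label{thm:class}
Fix $\Delta\ge3$. For any class $\mathcal G$ of graphs of maximum degree at most $\Delta$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Trel=O(n)$ on $\mathcal G$ at $\lambda=\lambda_c$.
\item[(ii)] There is an integer $g\ge1$ such that no graph in $\mathcal G$ has an induced bipartite subgraph with girth greater than $g$ and average degree greater than $\Delta-1/g$.
\item[(iii)] There is $\varepsilon>0$ such that $\Trel=O(n)$ and $\Tmix=O(n\log n)$ on $\mathcal G$ for every fixed $\lambda\le(1+\varepsilon)\lambda_c$.
\end{enumerate}
\end{theorem}

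\begin{corollary}\label{cor:examples}
Fix $\Delta\ge3$. There is $\varepsilon>0$ such that $\Tmix=O(n\log n)$ for every fixed $\lambda\le(1+\varepsilon)\lambda_c$ in each of the following cases:
\begin{enumerate}
\item with high probability on a random $\Delta$-regular graph, where $\varepsilon$ is an absolute constant;
\item on all $K_t$-minor-free graphs of maximum degree at most $\Delta$, in particular on planar ones, where $\varepsilon=\varepsilon(\Delta,t)$.
\end{enumerate}
\end{corollary}

Earlier routes beyond $\lambda_c$ give sufficient conditions in terms of the connective constant \cite{SSSY17}, the spectral radius \cite{Hay06,Eft22}, or the least adjacency eigenvalue. The closest is the result of Chen, Chen, Chen, Yin, and Zhang \cite{CCC25} (see also \cite{GJM26}), which gives rapid mixing when $\lambda<1/(-\lambda_{\min}(A_G)-1)$. For large $\Delta$, this reaches much higher fugacities on random regular graphs than Corollary~\ref{cor:examples}. On random cubic graphs it reaches about $0.55$, whereas $\lambda_c(3)=4$. Our Theorem~\ref{thm:upper} shows that \emph{any} gap between $\lambda_{\min}(A_G)$ and $-\Delta$ carries rapid mixing past $\lambda_c$, at every degree. To our knowledge, no necessary and sufficient condition was known before.

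\begin{remark}
We do not claim that the exponents in Theorem~\ref{thm:main} are optimal, and the constants $\varepsilon$ we obtain are small. The spectral form of the upper bound, Theorem~\ref{thm:upper}, does give the optimal order for spectral independence; see Remark~\ref{rem:sharp}.
\end{remark}

\section{Preliminaries}\label{sec:pre}

We use $\lambda_c\le4$ and $d\lambda_c\le8$ without comment. For a matrix, $\norm{\cdot}_p$ is the $\ell_p\to\ell_p$ operator norm.

\subsection{Spectral independence}

The \emph{influence matrix} of $\mu_{H,\lambda}$ is
\[
\Psi_{H,\lambda}(u,v):=\Pr[\sigma_v=1\mid\sigma_u=1]-\Pr[\sigma_v=1\mid\sigma_u=0]=\frac{\Cov(\sigma_u,\sigma_v)}{\Var(\sigma_u)}.
\]
Pinning some spins of a hardcore model leaves a hardcore model on an induced subgraph, so the usual definition reads as follows.

\begin{definition}[\cite{ALO20}]
The distribution $\mu_{G,\lambda}$ is \emph{spectrally independent} with constant $C$ if $\lambda_{\max}(\Psi_{H,\lambda})\le C$ for every nonempty induced subgraph $H$ of $G$. Let $C_{\mathsf{SI}}(\lambda)$ be the least such $C$.
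\end{definition}

We also use a second normalization. Let $K(\lambda)$ be the least number such that $\Cov(\mu_{H,\lambda})\preceq K(\lambda)\diag(\E_{\mu_{H,\lambda}}\sigma)$ for all these $H$. Marginals are at most $\lambda/(1+\lambda)$, so
\begin{equation}\label{eq:KC}
K(\lambda)\le C_{\mathsf{SI}}(\lambda)\le(1+\lambda)K(\lambda).
\end{equation}

\begin{proposition}[\cite{CJ26}]\label{prop:CJ}
Let $\lambda=(1-\delta)\lambda_c$ with $\delta\in(0,1)$, and let $\hat x$ be the fixed point of $F_{d,\lambda}(x):=\frac{\lambda(1-x)^d}{1+\lambda(1-x)^d}$ in $[0,1]$. Then
\[
C_{\mathsf{SI}}(\lambda)\le\frac{1+\hat x}{1-d\hat x}\le\frac\rho\delta,\qquad\text{where }\rho:=2+\frac4{\Delta-2}\le6.
\]
\end{proposition}

\subsection{Mixing via spectral independence}

\begin{proposition}\label{prop:mixing}
For the Glauber dynamics on $\mu_{G,\lambda}$:
\begin{enumerate}
\item \textup{\cite[Theorem 1.16 and Lemma 1.18]{CCC25}}\quad $\Trel\le(1+\lambda)\,n\exp\big(\int_0^\lambda\frac{K(s)-1}{s}\,\mathrm ds\big)$.
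\item \textup{\cite{CLV21}}\quad If $C_{\mathsf{SI}}(\lambda)\le C$, then $\Tmix=O_{\Delta,\lambda,C}(n\log n)$.
\end{enumerate}
\end{proposition}

The next statement is the trickle-down argument for field dynamics from \cite{CCC25}, started at a positive fugacity instead of zero. A proof is included in Appendix~\ref{app}.

\begin{proposition}\label{prop:trickle}
If $0<\lambda_0\le\lambda$, then $1/K(\lambda)\ge1/K(\lambda_0)-\log(\lambda/\lambda_0)$.
\end{proposition}

\subsection{Establishing spectral independence}\label{sec:walk}

We view Weitz's self-avoiding walk tree through a random branch. The \emph{walk in $G$} from $X_0=u$ first moves to each neighbor of $u$ with probability $1/\Delta$. For $k\ge1$, it moves from $X_k$ to each neighbor other than $X_{k-1}$ with probability $1/d$. Any remaining probability sends it to an absorbing state $\dagger$, at which all functions vanish. Let $\FF_k$ be generated by $X_0,\dots,X_k$. Counting non-backtracking walks backwards gives, for every $k\ge0$, vertex $v$, and directed edge $e$,
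\begin{equation}\label{eq:occ}
\sum_{u}\Pr\nolimits_u[X_k=v]\le1,\qquad\sum_u\Pr\nolimits_u[(X_k,X_{k+1})=e]\le\frac1\Delta.
\end{equation}

Fix an order on $V$ and an induced subgraph $H$ containing $u$. Put $H_0=H$ and call the walk \emph{active} at time $0$. It is active at time $k+1$ if it is active at time $k$ and $X_{k+1}\in V(H_k)$. In that case, $H_{k+1}$ is obtained from $H_k$ by deleting $X_k$ and those neighbors of $X_k$ that precede $X_{k+1}$. An active walk is therefore a path. Let $p_k$ be the probability that $X_k$ is occupied under $\mu_{H_k,\lambda}$ if the walk is active at time $k$, and let $p_k=0$ otherwise. Set
\[
y_k:=dp_k\in[0,8],\qquad M_0:=1,\qquad M_k:=y_1\cdots y_k.
\]

\begin{fact}[\cite{Wei06,CLV20}]\label{fact:walk}
If the walk is active at time $k\ge1$, then
\begin{equation}\label{eq:rec}
\log\frac{p_k}{1-p_k}=\log\lambda+d\,\E[\log(1-p_{k+1})\mid\FF_k].
\end{equation}
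Moreover, for every $\phi\in\R^{V(H)}$, extended by zero to $V$,
\begin{equation}\label{eq:expansion}
(\Psi_{H,\lambda}\phi)(u)=\phi(u)+\frac\Delta d\sum_{k\ge1}(-1)^k\,\E_u[M_k\phi(X_k)].
\end{equation}
\end{fact}

Equation \eqref{eq:rec} is Weitz's recursion. To see \eqref{eq:expansion}, let $Y=\sum_v\phi(v)\sigma_v$. The left side equals $\phi(u)+\E_{H-N[u]}Y-\E_{H-u}Y$. Delete the neighbors of $u$ in order, apply
\[
\E_{H'-w}Y-\E_{H'}Y=-\Pr\nolimits_{H'}[\sigma_w=1]\,(\Psi_{H',\lambda}\phi)(w)
\]
to each deletion, and iterate.

\section{A Cheeger Inequality for Critical Spectral Independence}

The upper bound passes through a spectral version of the tree defect. For an integer $L\ge1$, let $V_L$ be the set of vertices at which at least $\frac12\Delta d^{L-1}$ different $L$-paths of $G$ start. For $U\subseteq V$, let $b(U):=1+\lambda_{\min}(A_{G[U]})/\Delta$, with $b(\emptyset):=1$. Define
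\[
\gamma(G):=\min_{L\ge1}\max\Big\{\frac1L,\ b(V_L)\Big\}\in(0,1].
\]
By eigenvalue interlacing, $\gamma(G)\ge b(V)=1+\lambda_{\min}(A_G)/\Delta$.

\begin{theorem}[Upper bound]\label{thm:upper}
There are absolute constants $c,C>0$ such that, for every $\Delta\ge3$, every graph $G$ of maximum degree at most $\Delta$, and every $\lambda\le(1+c\gamma(G))\lambda_c$,
\[
C_{\mathsf{SI}}(\lambda)\le\frac C{\gamma(G)}\qquad\text{and}\qquad\Trel\le\frac{Cn}{\gamma(G)^{\rho}}.
\]
\end{theorem}

\begin{theorem}[Rounding]\label{thm:round}
$\beta(G)\le52\Delta\sqrt{\gamma(G)}$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There are a nonempty set $W\subseteq V$ and signs $\phi\in\{\pm1\}^W$ such that $Y=\sum_{v\in W}\phi(v)\sigma_v$ satisfies $\Var_{\mu_{G,\lambda_c}}(Y)\ge c\,\beta(G)^{-2/3}|W|$, where $c>0$ depends only on $\Delta$.
\end{theorem}

We first derive the results of the introduction.

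\begin{proof}[Proof of Theorem~\ref{thm:main}]
The second item follows from Theorems~\ref{thm:upper} and~\ref{thm:round}. For the first, take $Y$ from Theorem~\ref{thm:lower}. We have $\lambda_{\max}(\Psi_{G,\lambda_c})\ge\Var(Y)/\sum_{v\in W}\Var(\sigma_v)\ge\Var(Y)/|W|$. The Dirichlet form of $Y$ is at most $|W|/n$, so $\Trel\ge n\Var(Y)/|W|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
By Theorem~\ref{thm:main} and Proposition~\ref{prop:mixing}, both (i) and (iii) are equivalent to $\inf_{\mathcal G}\beta>0$. We show the same for (ii).

Let $H$ have girth greater than $g$ and average degree greater than $\Delta-1/g$. Start the walk in $H$ at a uniform vertex, so that $a_k(H)$ is the probability that it traces a $k$-path. By \eqref{eq:occ}, it enters $\dagger$ at any given step with probability at most $1/(dg)$. It cannot repeat a vertex within $g$ steps. Hence $1-a_k(H)\le k/g$ for all $k$, the case $k>g$ being trivial. So if (ii) fails, then $\inf_{\mathcal G}\beta=0$.

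Conversely, fix $g$ and suppose that $1-a_k(H)\le\beta k$ for all $k$. From a vertex on a cycle of length at most $g$, the walk goes around that cycle with probability at least $\Delta^{-g}$. Such vertices therefore make up at most a fraction $g\Delta^g\beta$ of $H$. Deleting them leaves girth greater than $g$ and average degree at least $\Delta(1-\beta-2g\Delta^g\beta)$. For small $\beta$ this exceeds $\Delta-1/g$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
With high probability, a random $\Delta$-regular graph has $\lambda_{\min}(A_G)\ge-2\sqrt d-o(1)$ \cite{Fri08}, and hence $\gamma(G)\ge1/20$. Apply Theorem~\ref{thm:upper} and Proposition~\ref{prop:mixing}.

For the second case we verify (ii). In a graph of girth greater than $g$ and average degree at least $5/2$, take a minimal nonempty subgraph of average degree at least $5/2$. It has minimum degree at least $2$, no cycle component, and no four consecutive vertices of degree $2$. Suppressing the vertices of degree $2$ gives a minor with minimum degree at least $3$ and girth greater than $g/4$. When $g$ is large in terms of $t$, every such graph has a $K_t$ minor \cite{Tho83}.
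\end{proof}

\subsection{Upper bound}

In this subsection, $c$ and $C$ denote positive absolute constants that may change from line to line. By Proposition~\ref{prop:trickle}, we can cross the threshold once the bound $\rho/\delta$ of Proposition~\ref{prop:CJ} is improved to $1/(4\delta)$ at a single value of $\delta$. That bound is tight for absolute influences, so we must use the signs in \eqref{eq:expansion}. We show that the weights $M_k$ are nearly constant over most time windows of length $m\ll1/\delta$, and that with constant weights the terms in a window cancel when $m\gg1/\gamma(G)$.

The starting point is the AM--GM inequality at the center of \cite{CJ26}, with a remainder term.

\begin{lemma}\label{lem:scalar}
Let $\lambda=(1-\delta)\lambda_c$ with $\delta\in[0,1)$. For $0\le y\le\min\{d,8\}$,
\[
dy\,F_{d,\lambda}(y/d)\le1-\tfrac15\max\{\delta,\ c(y-1)^2\}.
\]
\end{lemma}

\begin{proof}
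Put $R=\lambda(1-y/d)^d\le4$ and $\alpha=(dy-1)/(d-1)\in[-1,15]$. The left side equals $1-\frac{1-(dy-1)R}{1+R}$, and
\[
(dy-1)R=(1-\delta)\,\alpha\Big(1-\frac{\alpha-1}d\Big)^d\le(1-\delta)\,\alpha^+\mathrm e^{1-\alpha}.
\]
On $[-1,15]$ we have $\alpha^+\mathrm e^{1-\alpha}\le1-c(\alpha-1)^2$. Finally, $|\alpha-1|\ge|y-1|$.
\end{proof}

Now fix $\lambda=(1-\delta)\lambda_c$ with $\delta\in(0,1)$ and an induced subgraph $H$, and run the walk in $G$ from $u\in V(H)$. For $k\ge1$ define
\[
N_k:=\sqrt{M_{k-1}M_k},\qquad\xi_k:=\sqrt{y_ky_{k+1}},\qquad w_k:=\E_uN_k.
\]
Then $N_{k+1}=N_k\xi_k$ and $M_k=N_k\sqrt{y_k}$. This square-root weighting corresponds to the potential function of \cite{LLY13,SSSY17}.

\begin{lemma}\label{lem:step}
For $k\ge1$,
\[
\E[\xi_k^2\mid\FF_k]\le1-\delta/5\qquad\text{and}\qquad\E[(y_{k+1}-1)^2\mid\FF_k]\le C\big(1-\E[\xi_k\mid\FF_k]\big).
\]
\end{lemma}

\begin{proof}
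All expectations here are conditional on $\FF_k$. If the walk is inactive at time $k$, then $\xi_k=y_{k+1}=0$ and both claims hold. Otherwise let $\bar y=\E y_{k+1}$. By \eqref{eq:rec} and Jensen's inequality, $p_k\le F_{d,\lambda}(\bar y/d)$. Since $\E\xi_k^2=d\bar yp_k$, Lemma~\ref{lem:scalar} gives the first claim, as well as
\[
(\bar y-1)^2\le C(1-\E\xi_k^2)\le2C(1-\E\xi_k).
\]
From $\xi_k\le8$ and $\E\xi_k^2\le1$ we get $\E(\xi_k^2-1)^2\le81\,\E(\xi_k-1)^2\le162(1-\E\xi_k)$. The second claim now follows from the identity
\[
y_{k+1}-1=(\bar y-1)+y_{k+1}(1-\E\xi_k^2)+\bar y(\xi_k^2-1).\qedhere
\]
\end{proof}

In particular, $w_k$ is nonincreasing, and for every starting vertex
\begin{equation}\label{eq:decay}
w_k\le(\E_uN_k^2)^{1/2}\le3\mathrm e^{-\delta(k-1)/10}.
\end{equation}
The right side has sum $O(1/\delta)$ over $k\ge1$.

Write $\gamma=\gamma(G)$, and put $L=\lfloor1/\gamma\rfloor+1\le2/\gamma$ and $U=V_L$. As $1/L<\gamma$, the definition of $\gamma$ forces $b(U)\ge\gamma$. Let $\mathcal E_{k,j}$ be the event that $X_k,\dots,X_{k+j}$ all lie in $U$.

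\begin{lemma}\label{lem:window}
For $m\ge L$, $k\ge1$, and $1\le j\le m$,
\[
\E_u\big|M_{k+j}-N_k\one_{\mathcal E_{k,j}}\big|\le C\sqrt{w_k(w_k-w_{k+2m})}.
\]
\end{lemma}

\begin{proof}
We pass from $M_{k+j}$ to $N_{k+j}$, then to $N_k$, and then to $N_k\one_{\mathcal E_{k,j}}$.

For $i=k+j$ we have $|M_i-N_i|\le8N_{i-1}|y_i-1|$. By Cauchy--Schwarz and Lemma~\ref{lem:step},
\[
\E|M_i-N_i|\le8\sqrt{w_{i-1}\,\E[N_{i-1}(y_i-1)^2]}\le C\sqrt{w_{i-1}(w_{i-1}-w_i)}.
\]

Next, for any $i>k$ let $\Xi=\xi_k\cdots\xi_{i-1}$. Since $\E[\Xi^2\mid\FF_k]\le1$, we have $\E[(\Xi-1)^2\mid\FF_k]\le2\E[1-\Xi\mid\FF_k]$. Hence
\begin{equation}\label{eq:slow}
\E|N_i-N_k|\le\sqrt{w_k\,\E[N_k(\Xi-1)^2]}\le\sqrt{2w_k(w_k-w_i)}.
\end{equation}

Finally, if $\mathcal E_{k,j}$ fails, let $T\in[k,k+j]$ be the first time with $X_T\notin U$. Given $\FF_T$, the sequence $X_T,\dots,X_{T+L}$ is an $L$-path with probability at most $\frac12\Delta d^{L-1}/d^L\le3/4$. If it is not, then $N_{k+2m}=0$. Therefore
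\[
\E[N_k(1-\one_{\mathcal E_{k,j}})]\le4\,\E[N_k\one_{\{N_{k+2m}=0\}}]\le4\,\E|N_{k+2m}-N_k|,
\]
and \eqref{eq:slow} applies again. The monotonicity of $w$ completes the proof.
\end{proof}

For a function $g$ on the directed edges of $G[U]$, define
\[
\norm g^2:=\frac1\Delta\sum_eg(e)^2,\qquad(Bg)(v,v'):=\frac1d\sum_{v''\in U:\ v''\sim v',\ v''\ne v}g(v',v'').
\]
The row and column sums of $B$ are at most $1$, so $B$ is a contraction for this norm. The following lemma provides the cancellation. It uses the computation behind the Ihara--Bass formula.

\begin{lemma}\label{lem:cancel}
Let $\phi\in\R^V$, and let $\tilde\phi(v,v')=\phi(v')$ on the directed edges of $G[U]$. For every $m\ge1$,
\[
\Big\lVert\sum_{j=0}^{m-1}(-B)^j\tilde\phi\Big\rVert\le\frac6\gamma\norm\phi_2.
\]
\end{lemma}

\begin{proof}
We may assume $U\ne\emptyset$. Let $A$ and $D$ be the adjacency and degree matrices of $G[U]$. Since $D+A\succeq0$, we have $\Delta I-D\preceq\Delta I+A$. Thus
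\[
J:=I+\frac Ad+\frac{D-I}{d^2}=\frac{\Delta I+A}d-\frac{\Delta I-D}{d^2}\succeq\frac{\Delta I+A}{2d}\succeq\frac\gamma2I.
\]
Let $\psi=J^{-1}(\phi|_U)$ and $g(v,v')=\psi(v')+\psi(v)/d$. Then $\norm g\le\frac32\norm\psi_2\le3\norm\phi_2/\gamma$. Direct substitution gives $(g+Bg)(v,v')=(J\psi)(v')=\phi(v')$. The sum in the lemma therefore telescopes to $g-(-B)^mg$.
\end{proof}

\begin{lemma}\label{lem:gain}
If $m$ is an integer with $L\le m\le1/\delta$, then
\[
\lambda_{\max}(\Psi_{H,\lambda})\le\frac C\delta\Big((m\gamma)^{-1/2}+(m\delta)^{1/4}\Big).
\]
\end{lemma}

\begin{proof}
Write $\Psi=\Psi_{H,\lambda}$, and define an operator $Q$ on $\R^{V(H)}$ by
\[
(Q\phi)(u):=\frac\Delta d\sum_{k\ge1}\frac1m\sum_{j=1}^m(-1)^{k+j}\,\E_u\big[N_k\one_{\mathcal E_{k,j}}\phi(X_{k+j})\big].
\]
By \eqref{eq:decay}, $\norm Q_\infty\le C/\delta$.

We first show that $Q$ is small on $\ell_2$. Let $\bar g=\frac1m\sum_{j=0}^{m-1}(-B)^j\tilde\phi$, extended by zero off $G[U]$. Conditioning on $\FF_{k+1}$ gives
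\[
(Q\phi)(u)=\frac\Delta d\sum_{k\ge1}(-1)^{k+1}\,\E_u[N_k\,\bar g(X_k,X_{k+1})].
\]
By Cauchy--Schwarz, \eqref{eq:decay}, and \eqref{eq:occ}, the $k$th expectation has $\ell_2$ norm at most $3\mathrm e^{-\delta(k-1)/10}\norm{\bar g}$ as a function of $u$. Lemma~\ref{lem:cancel} yields $\norm Q_2\le C/(\delta m\gamma)$. The same argument applied to \eqref{eq:expansion}, with $M_k\le3N_k$, yields $\norm\Psi_2\le C/\delta$. As $m\gamma\ge1$, we get $\norm{\Psi-Q}_2\le C/\delta$.

We next show that $\Psi-Q$ is small on $\ell_\infty$. If we replace $N_k\one_{\mathcal E_{k,j}}$ by $M_{k+j}$ in the definition of $Q$, we obtain the series in \eqref{eq:expansion} with its $i$th term multiplied by $\min\{i-1,m\}/m$. Since $\E_uM_i\le9$, this operator differs from $\Psi$ by at most $Cm$ in $\norm\cdot_\infty$. By Lemma~\ref{lem:window}, the cost of the replacement in row $u$ is at most
\[
C\sum_{k\ge1}\sqrt{w_k(w_k-w_{k+2m})}\le C\Big(\sum_{k\ge1}w_k\Big)^{1/2}(2mw_1)^{1/2}\le C\sqrt{m/\delta}.
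\]
As $m\le\sqrt{m/\delta}$, we conclude that $\norm{\Psi-Q}_\infty\le C\sqrt{m/\delta}$.

The Riesz--Thorin theorem gives $\norm\cdot_4\le(\norm\cdot_2\norm\cdot_\infty)^{1/2}$. Apply it to $Q$ and to $\Psi-Q$, and use $\lambda_{\max}(\Psi)\le\norm\Psi_4\le\norm Q_4+\norm{\Psi-Q}_4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $m=\lceil\kappa/\gamma\rceil$ and $\delta=\gamma/\kappa^2$, where $\kappa\ge2$ is a large absolute constant. Then $m\ge L$, $m\gamma\ge\kappa$, and $m\delta\le2/\kappa$. Lemma~\ref{lem:gain} holds for every $H$, so \eqref{eq:KC} gives $K((1-\delta)\lambda_c)\le1/(4\delta)$. Since $\log\frac{1+\delta}{1-\delta}\le3\delta$, Proposition~\ref{prop:trickle} gives
\begin{equation}\label{eq:cross}
K(\lambda)\le1/\delta\qquad\text{whenever }|\lambda/\lambda_c-1|\le\delta.
\end{equation}
Together with \eqref{eq:KC} and Proposition~\ref{prop:CJ}, this shows $C_{\mathsf{SI}}(\lambda)\le6/\delta$ for all $\lambda\le(1+\delta)\lambda_c$.

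For the relaxation time, split the integral in Proposition~\ref{prop:mixing} into three parts. For $s\le\lambda_c/2$, Proposition~\ref{prop:CJ} and $\hat x\le s$ give $K(s)-1\le\Delta\hat x/(1-d\hat x)\le12\Delta s$, so this part is $O(1)$. The part with $\lambda_c/2\le s\le(1-\delta)\lambda_c$ is at most $\int_\delta^{1/2}\frac{\rho}{t(1-t)}\,\mathrm dt\le\rho\log(1/\delta)$. By \eqref{eq:cross}, the remaining part is at most $3$. Hence $\Trel\le Cn\delta^{-\rho}$.
\end{proof}

\begin{remark}[Optimality]\label{rem:sharp}
Fix $\lambda=(1-\delta)\lambda_c$ with $\delta\in(0,1)$, and let $G$ be $\Delta$-regular with girth tending to infinity. By uniqueness on the tree, $y_k\to d\hat x$ uniformly for each fixed $k\ge1$, and the variances $\Var(\sigma_u)$ converge uniformly to a constant. The tail of \eqref{eq:expansion} is controlled by \eqref{eq:decay}. Thus $\Psi_{G,\lambda}$ approaches the generating matrix of non-backtracking walks with weight $-\hat x$, namely $(1-\hat x^2)(I+\hat xA_G+d\hat x^2I)^{-1}$, and
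\[
\lambda_{\max}(\Psi_{G,\lambda})=\frac{1-\hat x^2}{(1-\hat x)(1-d\hat x)+\Delta\hat x\,b(V)}+o(1).
\]
For bipartite $G$ the main term is $\frac{1+\hat x}{1-d\hat x}$, as anticipated in \cite{CJ26}. In general $1-d\hat x\le\delta$, so the main term is $\Omega(1/(\delta+\gamma(G)))$. Taking $\delta$ small shows that the order $1/\gamma$ in Theorem~\ref{thm:upper} is attained on regular graphs of large girth.
\end{remark}

\subsection{From eigenvectors to induced subgraphs}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Let $\gamma=\gamma(G)$. Since $\beta(G)\le1$, we may assume $6\Delta\sqrt\gamma\le1$. Choose $L$ attaining the minimum in the definition of $\gamma$. Then $1/L\le\gamma$, and some unit vector $\phi$ supported on $V_L$ satisfies
\[
\sum_{uv\in E}(\phi(u)+\phi(v))^2+\sum_v(\Delta-\deg v)\phi(v)^2=\phi^{\mathsf T}(\Delta I+A_G)\phi\le\gamma\Delta.
\]

\emph{Step 1: finding the subgraph.} We use Trevisan's threshold rounding \cite{Tre12}. For $t>0$ let $S_t=\{v:\phi(v)^2>t\}$. Let $E_t$ be the set of edges inside $S_t$ on whose ends $\phi$ has opposite signs. Checking the two sign patterns shows that each edge $uv$ satisfies
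\[
\phi(u)^2+\phi(v)^2-2\int_0^\infty\one_{\{uv\in E_t\}}\,\mathrm dt\le|\phi(u)+\phi(v)|\,(|\phi(u)|+|\phi(v)|).
\]
Summing over edges and applying Cauchy--Schwarz, we get
\[
\int_0^\infty(\Delta|S_t|-2|E_t|)\,\mathrm dt\le(\gamma+\sqrt{2\gamma})\Delta\le3\Delta\sqrt\gamma\int_0^\infty|S_t|\,\mathrm dt.
\]
Fix $t$ with $S_t\ne\emptyset$ and $\Delta|S_t|-2|E_t|\le3\Delta\sqrt\gamma\,|S_t|$. Let $W\subseteq V_L$ be the set of vertices incident to $\Delta$ edges of $E_t$. Then $|S_t\setminus W|\le3\Delta\sqrt\gamma\,|S_t|\le|S_t|/2$. The graph $H=G[W]$ is nonempty and bipartite, and every edge leaving $W$ ends in $S_t\setminus W$. Writing $a_k=a_k(H)$, we obtain
\[
\eta:=1-a_1\le|S_t\setminus W|/|W|\le6\Delta\sqrt\gamma.
\]

\emph{Step 2: counting its paths.} Choose a uniform vertex of $W$ and a uniform ordered pair of distinct neighbors of it in $G$. Use these as the first steps of two walks $X$ and $X'$ in $G$, which then continue independently. Each has the law of the walk in $G$ started uniformly on $W$.

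For $i\ge0$, let $e_i$ be the probability that $X_0,\dots,X_i$ is a path in $H$ and $X_{i+1}\notin W$. By \eqref{eq:occ}, $e_i\le\Delta\eta/d\le2\eta$. For $1\le j\le L$, let $\mathcal A_j$ be the event that either $X_0,\dots,X_j$ is a path in $H$, or such an exit occurs for some $i<j$. Fix $k\ge1$, and let $\mathcal B$ be the event that $X'_0,\dots,X'_k$ is a path in $H$. Then
\[
\Pr[\mathcal A_j]=a_j+\sum_{i<j}e_i,\qquad\Pr[\mathcal A_j\cap\mathcal B]\ge a_{j+k}+\sum_{i<j}e_{i+k}.
\]
For the inequality, cut a trajectory $v_0,\dots,v_\ell$ counted on the right into $X'=(v_k,\dots,v_0)$ and $X=(v_k,\dots,v_\ell)$. The trajectory and the pair both have probability $1/(|W|\Delta d^{\ell-1})$, and different trajectories give disjoint events.

The event $\mathcal A_j$ occurs whenever $X_0,\dots,X_L$ is a path in $G$. Since $X_0\in V_L$, this has probability at least $(\Delta/2-1)/d\ge1/4$ conditionally on $X'$. Therefore
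\[
\frac{1-a_k}4\le\Pr[\mathcal A_j\setminus\mathcal B]\le a_j-a_{j+k}+\sum_{i<k}e_i\le a_j-a_{j+k}+2k\eta.
\]
Average over $j=1,\dots,L$, using $\sum_{j\le L}(a_j-a_{j+k})\le k$. This gives $(1-a_k)/k\le4/L+8\eta\le52\Delta\sqrt\gamma$.
\end{proof}

\subsection{Lower bound}

In this subsection $\lambda=\lambda_c$, and constants may depend on $\Delta$. We show that if the walk is rarely inactive by time $m$, then its weight does not decay before time $m/4$, whatever happens after time $m$. The cubic contraction of the two-step recursion, used in supremum norm in \cite{JLY26}, is applied here in expectation along the walk.

\begin{lemma}\label{lem:survive}
There are $c,m_0>0$ with the following property. In the setting of Section~\ref{sec:walk}, suppose that $m\ge m_0$ and that the walk from $u$ is inactive at time $m$ with probability at most $8\Delta m^{-1/2}$. Then $\E_uM_k\ge c$ for all $1\le k\le m/4$.
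\end{lemma}

\begin{proof}
Let $f(x)=d\log(1+(\mathrm e^x-1)/d)$. This function is increasing and convex, with $f(0)=0$ and $f'(0)=1$. For $k\ge1$ put
\[
z_k:=d\log\frac{1-1/d}{1-p_k},\qquad x_k:=\log\frac{(d-1)p_k}{1-p_k},
\]
except that $x_k:=0$ if the walk is inactive at time $k$. In that case $z_k<0$. If the walk is active at time $k$, then by \eqref{eq:rec},
\begin{equation}\label{eq:xz}
z_k=f(x_k),\qquad y_k=f'(x_k),\qquad x_k=-\E[z_{k+1}\mid\FF_k].
\end{equation}
In particular, $|z_k|$ and $|x_k|$ are bounded by a constant. Let $r_k$ be the probability, given $\FF_k$, that the walk is active at time $k$ and inactive at time $k+1$. By assumption, $\sum_{k<m}\E r_k\le8\Delta m^{-1/2}$.

\emph{Step 1: a cubic recursion.} Let $h(t)=f(-f(-t))$. For $t\ge0$ and $y=f'(-t)\in(0,1]$, direct computation gives $h'(t)=dy\,F_{d,\lambda_c}(y/d)$. On any bounded range of $t\ge0$ we have $1-y\ge ct$, so Lemma~\ref{lem:scalar} gives $0\le h(t)\le t-ct^3$.

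Suppose the walk is active at time $k\ge1$, and let $t=\E[z_{k+2}^+\mid\FF_k]$. If it stays active at time $k+1$, then $z_{k+1}=f(-\E[z_{k+2}\mid\FF_{k+1}])$. Otherwise the two sides differ by a bounded amount. Jensen's inequality gives $\E[z_{k+1}\mid\FF_k]\ge f(-t)-Cr_k$, and hence
\[
z_k^+\le h(t)+Cr_k\le t-ct^3+Cr_k.
\]
This also holds when the walk is inactive, and it implies $(z_k^+)^3\le C(t^3+r_k)$. With $\theta_k:=\E z_k^+$, we obtain constants $c_1,C_1>0$ such that
\begin{equation}\label{eq:cubic}
\theta_k+c_1\E(z_k^+)^3\le\theta_{k+2}+C_1\E r_k\qquad(k\ge1).
\end{equation}

\emph{Step 2: the deviations are square summable.} Fix $k\le m/2$. For $i=k,k+2,\dots$ up to $m$, set $t_i=\theta_i-C_1\sum_{i\le j<m}\E r_j$. If $t_k>0$, then \eqref{eq:cubic} and Jensen's inequality give inductively $t_{i+2}\ge t_i+c_1t_i^3$. As the $t_i$ are bounded, $t_i^{-2}-t_{i+2}^{-2}\ge c$. There are at least $m/4-1$ such steps, so $t_k\le Cm^{-1/2}$. In all cases, then, $\theta_k\le Cm^{-1/2}$ for $k\le m/2$.

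Summing \eqref{eq:cubic} now gives $\sum_{k\le m/4+1}\E(z_k^+)^3\le Cm^{-1/2}$. By \eqref{eq:xz} and $f(x)\ge x$, we have $|x_k|\le z_k^++\E[z_{k+1}^+\mid\FF_k]$. H\"older's inequality yields
\begin{equation}\label{eq:square}
\sum_{k\le m/4}\E x_k^2\le m^{1/3}\Big(\sum_{k\le m/4}\E|x_k|^3\Big)^{2/3}\le C.
\end{equation}

\emph{Step 3: the linear terms form a martingale.} Fix $k\le m/4$. For $1\le i<k$, let $\zeta_i=x_i+z_{i+1}$ if the walk is active at time $i$, and $\zeta_i=0$ otherwise. By \eqref{eq:xz}, these are martingale differences, and
\[
\E\zeta_i^2\le\E[z_{i+1}^2;\ \text{active at time }i]\le C(\E x_{i+1}^2+\E r_i).
\]
So $\E|\sum_{i<k}\zeta_i|\le C$ by \eqref{eq:square}. On the event that the walk is active at time $k$, Taylor expansion gives $\log y_i=(1-1/d)x_i+O(x_i^2)$ and $\zeta_i=x_i+x_{i+1}+O(x_{i+1}^2)$. Hence, on this event,
\[
\log M_k=\frac{d-1}{2d}\sum_{i<k}\zeta_i+O\Big(1+\sum_{i\le k}x_i^2\Big).
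\]
For large $m_0$ the event has probability at least $1/2$, so the conditional expectation of $\log M_k$ on it is at least $-C$. By Jensen's inequality, $\E M_k\ge\mathrm e^{-C}/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\beta=\beta(G)$ and $m=\lfloor\beta^{-2/3}\rfloor$. In every graph of maximum degree at most $\Delta$, each spin has variance at least a positive constant. If $m<m_0$, a single vertex therefore serves as $W$. Assume $m\ge m_0$, where we may take $m_0>(8\Delta)^2$.

Let $H=G[W]$ attain the minimum defining $\beta$, and let $\phi$ equal $+1$ on one side of $H$ and $-1$ on the other. Condition on any feasible configuration outside $W$. What remains is the hardcore model on $H'=H-Z$, where $Z$ is the set of vertices with an occupied neighbor outside $W$. These vertices have degree less than $\Delta$ in $H$, so $|Z|\le\Delta(1-a_1(H))|W|\le\Delta\beta|W|$.

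Apply the construction of Section~\ref{sec:walk} to the subgraph $H'$, with the walk running in $H$ from a uniform vertex. If $X_0,\dots,X_m$ is a chordless path avoiding $Z$, then the walk starts in $H'$ and is active at time $m$. This can fail in three ways.
\begin{itemize}
\item The walk is not an $m$-path. This has probability at most $\beta m$.
\item It meets $Z$. By \eqref{eq:occ}, this has probability at most $\Delta\beta(m+1)$.
\item It is a path with a chord. At the first time $j$ at which $X_j$ is adjacent to some $X_i$ with $i\le j-2$, the next step closes a cycle with probability at least $1/d$. So this case has probability at most $d(1-a_{m+1}(H))\le d\beta(m+1)$.
\end{itemize}
The total is at most $4\Delta\beta m\le4\Delta m^{-1/2}$. By Markov's inequality, at least half of the vertices $u\in W$ lie in $H'$ and satisfy the hypothesis of Lemma~\ref{lem:survive}.

Since $H$ is bipartite, $(-1)^k\phi(X_k)=\phi(X_0)$ while the walk is active. Thus \eqref{eq:expansion} gives
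\[
\Var_{\mu_{H',\lambda_c}}(Y)=\sum_{u\in V(H')}\Var_{\mu_{H',\lambda_c}}(\sigma_u)\Big(1+\frac\Delta d\sum_{k\ge1}\E_uM_k\Big)\ge cm|W|.
\]
This holds for every configuration outside $W$. By the law of total variance, $\Var_{\mu_{G,\lambda_c}}(Y)\ge cm|W|$.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:trickle}}\label{app}

\begin{proof}
Put $s=\log\lambda$. For an induced subgraph $H$ and a unit vector $\phi\in\R^{V(H)}$, let $Y=\sum_v\phi(v)\sigma_v$ and $S=\sum_v\phi(v)^2\sigma_v$. Then $K$ is the maximum of $\Var(Y)/\E S$ over the compact set of pairs $(H,\phi)$. Hence $K$ is positive and locally Lipschitz in $s$. Wherever it is differentiable, its derivative equals that of the ratio for any maximizing pair.

Fix such a pair. Write $\pi_v=\E\sigma_v$, and let a superscript $v$ denote conditioning on $\sigma_v=1$. Maximality gives $\Cov(Y,\sigma_v)=K\pi_v\phi(v)$. Differentiating in $s$,
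\begin{align*}
(\E S)'&=\sum_v\pi_v(\E^vS-\E S),\\
(\Var Y)'&=\sum_v\pi_v(\Var^vY-\Var Y)+\sum_v\frac{\Cov(Y,\sigma_v)^2}{\pi_v}.
\end{align*}
The last sum equals $K^2\,\E S$. Conditioning on $\sigma_v=1$ leaves the hardcore model on $H-N[v]$, so $\Var^vY\le K\,\E^vS$, while $\Var Y=K\,\E S$. It follows that $(\Var Y)'-K(\E S)'\le K^2\,\E S$, that is, $K'\le K^2$. Thus $(1/K)'\ge-1$ almost everywhere, and integrating proves the proposition.
\end{proof}

\end{document}
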